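\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{tikz}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[]{Contract Size with Unobserved Convex Self-Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note asks how many offers a monopolist needs when she cannot observe the convex self-control cost of a naive consumer. Self-control costs are due to \citet{GP01}. The convex version was proposed by \citet{FL06} and axiomatized by \citet{NT10,NT15}. Continuing the work of \citet{DM04}, \citet{ES06} and \citet{HK10} on exploitative contracts, \citet{MNO19} solve the monopolist's problem when the cost function is known, and \citet{MNO20} treat limited willpower. With a known cost function three offers are enough: a bait that the consumer plans to buy, a decoy that tempts him, and a compromise that he does buy.

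We show that this simplicity does not survive, even approximately, when the monopolist knows only the distribution of the cost function. Let offers be deterministic, and let values and production costs lie in $[0,1]$. If marginal self-control costs lie between fixed bounds $0<l<k$, the worst-case loss from using at most $N$ offers is of exact order $1/\ln N$. Coming within $\varepsilon$ of the optimal profit can therefore take exponentially many offers in $1/\varepsilon$. If no bound $k$ is imposed, no fixed number of offers suffices: for every $N$ there is a market in which the optimal contract earns more than $1/750$ and no contract with $N$ offers earns a positive profit. Both lower bounds use only piecewise linear cost functions with one kink. If the position of the kink is all that is unobserved, the worst-case loss falls to exact order $1/N$.

In standard screening problems the loss vanishes at a polynomial rate. It is of order $1/N^2$ in one-dimensional nonlinear pricing \citep{W93,BSXY15}. For two goods with bounded values, polynomially many offers in $1/\varepsilon$ are sufficient \citep{HN19} and necessary \citep{G18}. The exponential lower bound of \citet{BGN17} lets the number of goods, and so the dimension of the type, grow. \citet{HN19} and \citet{CM26} show that menus of bounded size can earn a vanishing \emph{fraction} of the optimal revenue, whereas our loss is additive. Exactly optimal menus can be infinite for sophisticated consumers with linear self-control costs \citep{EMS07}, and are generically so in multidimensional screening \citep{LNP26}.

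Our general upper bound adapts a known idea, which is to round a menu and give larger discounts on its more profitable offers \citep{BBHM05,MP17,HN19}. In those papers proportional discounts suffice. With convex self-control, a discount is worth more on an offer that takes more self-control to choose, so our discounts grow geometrically. The lower bound shows that no contract avoids the cost of this growth.

\section{Model}\label{sec:model}

We use the model of \citet{MNO19} with a random cost function. Each alternative $x$ in a finite set $X$ has a utility value $u(x)$, a temptation value $v(x)$ and a production cost $c(x)$, all in $[0,1]$. Its excess temptation is $e(x)=v(x)-u(x)$. A contract $C$ attaches prices to some of the alternatives. An offer $o=(x,p)$ has utility $U(o)=u(x)-p$ and temptation $V(o)=v(x)-p$, and it yields the profit $p-c(x)$ if chosen. We write $e(o)=e(x)$ and
\[
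\tau=\max_{o\in C}V(o),\qquad d(o)=\tau-V(o),
\]
and we call $d(o)$ the \textit{gap} of the offer.

In the first period the consumer expects to maximize $U$. He accepts the contract if some offer has $U\geq0$, and otherwise profit is zero. All consumers are alike at this point, so the monopolist proposes a single contract. In the second period the consumer maximizes $U(o)-\varphi(d(o))$, breaking ties in her favor. His \textit{type} $\varphi:\mathbb R_+\to\mathbb R_+$ is convex, continuous and strictly increasing, with $\varphi(0)=0$. Since $U=\tau-d-e$, he equivalently minimizes
\begin{equation}\label{eq:score}
A(o)=e(o)+H(d(o)),\qquad\text{where } H(d)=d+\varphi(d).
\end{equation}

A \textit{market} consists of $X,u,v,c$ and a finitely supported distribution of types. Let $\Pi_N\geq0$ be the supremum of expected profit over contracts with at most $N$ offers, and let $\Pi=\Pi_{|X|}$. With a single type we have $\Pi_3=\Pi$, because the monopolist can discard all but the chosen offer and maximizers of $U$ and $V$.

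For $0<l<k$, let $\Phi(l,k)$ be the set of types whose slopes all lie in $[l,k]$. We study the \textit{worst-case loss} $\Lambda_N(l,k)$, the supremum of $\Pi-\Pi_N$ over markets with types in $\Phi(l,k)$. Holding $\tau$ fixed, a dollar off the price of an offer is worth between $1+l$ and $1+k$ to these types. The loss is governed by the ratio
\[
K=\frac{1+k}{1+l}>1 .
\]

\subsection{Shortening a Contract}\label{sec:upper}

We begin with the upper bound. Fix a market with types in $\Phi(l,k)$, an accepted contract, and an integer $n\geq1$.

\textsc{Pruning:} A common increase in all prices changes no gap, so we may assume that $\max U=0$. Delete every offer that is weakly worse than another in both $U$ and $V$ and strictly worse in one. Among offers with the same $U$ and $V$, retain a most profitable one. None of this lowers profit.

Among the remaining offers, a higher $V$ goes with a lower $U$. Since $e=V-U$, it follows that $e$ and $d$ move in opposite directions and that $|d(o)-d(q)|\leq|e(o)-e(q)|$. The offer with $U=0$, which is the bait, has the lowest $V$, and this is at least $-1$. Thus all prices lie in $[0,2]$ and all profits in $[-1,2]$. In particular $\Pi\leq2$. Divide $[-1,2]$ into $n$ intervals of length $3/n$, numbered upward from $1$. The \textit{level} of an offer is the number of the interval containing its profit.

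\textsc{Rounding:} Set
\[
\delta_n=\frac1{3n^2K^n},\qquad \varepsilon_0=0,\qquad \varepsilon_j=K(\varepsilon_{j-1}+3\delta_n)\quad(j=1,\dots,n).
\]
The $\varepsilon_j$ increase, $\varepsilon_n\leq3\delta_nnK^n=1/n$, and
\begin{equation}\label{eq:margin}
(1+l)\varepsilon_j-(1+k)\varepsilon_{j-1}-(1+k)\delta_n=2(1+k)\delta_n>2\delta_n .
\end{equation}
Divide the range $[-1,1]$ of $e$ into $\lceil2/\delta_n\rceil$ cells of length at most $\delta_n$. Group the offers by cell and level, and pick one representative from each nonempty group. If $\hat o$ represents $o$, their values of $e$ and of $d$ differ by at most $\delta_n$ and in opposite directions. Hence, for every type,
\begin{equation}\label{eq:round}
A(\hat o)\leq A(o)+(1+k)\delta_n .
\end{equation}

\textsc{Repricing:} A gap cannot be negative, so offers with small gaps need care. Call an offer of level $j$ \textit{close} if its gap is at most $\varepsilon_j$. The most tempting offer is close. Let $z$ be a close offer of the highest level, and call that level $j^*$. Keep the representatives, the bait and $z$. Give a kept offer $o$ of level $j$ the new gap
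\[
d'(o)=\begin{cases}
0&\text{if } o=z,\\
d(o)-\varepsilon_j&\text{if } j>j^*,\\
d(o)+\varepsilon_{n+1-j}&\text{if } j\leq j^*\text{ and } o\neq z .
\end{cases}
\]
These numbers are nonnegative by the choice of $z$. They are the gaps of the contract $C'$ in which the price of each kept offer changes by $d'(o)-d(o)-\varepsilon_n$. Every price change lies in $[-2\varepsilon_n,0]$, so $C'$ is accepted. The number of offers is at most $n\lceil6n^2K^n\rceil+2\leq9n^3K^n$.

Consider a type who chose an offer $o$ of level $j$ from the pruned contract, and let $q$ be a kept offer of lower level. Before repricing, (\ref{eq:round}) gives $A(\hat o)\leq A(q)+(1+k)\delta_n$. If $j>j^*$, the gap of $\hat o$ falls by $\varepsilon_j$, while that of $q$ falls by at most $\varepsilon_{j-1}$, even if $q=z$. If $j\leq j^*$, then $q\neq z$, so the gap of $q$ rises by at least $\varepsilon_{n+2-j}$, while that of $\hat o$ rises by at most $\varepsilon_{n+1-j}$.

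The slopes of $H$ lie in $[1+l,1+k]$. In both cases, then, (\ref{eq:margin}) shows that $A(q)-A(\hat o)>2\delta_n$ in $C'$. So he chooses an offer of level at least $j$, and he still does if his cost function is changed by at most $\delta_n$ at every point. The profit from him falls by at most $3/n+2\varepsilon_n\leq5/n$. Since a rejected contract can be replaced by a single rejected offer, we have proved the following.

\begin{proposition}\label{prop:upper}
Let all types lie in $\Phi(l,k)$ and let $n\geq1$. For every contract $C$ there is a contract with at most $\min\{|C|,9n^3K^n\}$ offers that earns at least the profit of $C$ minus $5/n$. It still earns this amount if each type is replaced by one within $\delta_n$ of it in the supremum norm.
\end{proposition}

\subsection{Bounding Profit for Piecewise Linear Cost Functions}\label{sec:lower}

In all our examples the alternatives are numbers in $[0,1]$, with $0\in X$, $u(x)=0$ and $v(x)=x$. We first derive some formulas that they share. Fix $\kappa>1$, $t>0$ and $0<\rho<1-1/\kappa$. Call an alternative \textit{regular} if $c(x)=(1-1/\kappa-\rho)x$. Its \textit{list price} is $(1-1/\kappa)x$, at which it yields the profit $\rho x$.

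Each type is indexed by a regular alternative $a\leq\kappa t$. His function $H$ has a single kink at $w_a=t-a/\kappa$, with slope $\kappa/R_a$ below it and $M\kappa$ above it, where $R_a\geq1+2\rho\kappa$ and $M\geq1$. His \textit{deficit} $D$ is $\rho a$ minus the profit that the monopolist obtains from him. Thus a contract earns $B-\mathbb E[D]$, where $B=\mathbb E[\rho a]$.

Take any accepted contract. It contains an offer with $p\leq0$, so $\tau\geq0$. Put $s=t-\tau$. For an offer $(x,p)$ with gap $d$, define its \textit{bonus} $b$ and its \textit{rebate} $r$ by
\[
b=\kappa(t-d)-x,\qquad r=b/\kappa-s .
\]
Then $p=d+x-\tau=(1-1/\kappa)x-r$. If type $a$ buys this offer and $x$ is regular, then
\begin{equation}\label{eq:deficit}
D=\rho(a-x)+r .
\end{equation}
By (\ref{eq:score}) he maximizes $G_a=a+H(w_a)-x-H(d)$. Because $\kappa(w_a-d)=b+x-a$,
\begin{equation}\label{eq:G}
G_a(x,b)=a-x+\min\left\{\frac{b+x-a}{R_a},\,M(b+x-a)\right\}.
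\end{equation}
In particular $G_a(x,0)\leq0=G_a(a,0)$. When $M=1$, the formula becomes
\begin{equation}\label{eq:G1}
R_aG_a(x,b)=b+(R_a-1)\min\{b,\,a-x\}.
\end{equation}

Suppose that $M=1$ and that he buys a regular $x$ with bonus $b$. Suppose also that $G_a(x,b)\geq G_a(0,\beta)$ for some $\beta\geq\kappa s$, and let $\sigma=\min\{\beta,a\}$. The right side of (\ref{eq:G1}) is strictly increasing in $b$ and nonincreasing in $x$, so $b\geq\beta$. The same formula gives $b-\beta\geq(R_a-1)(x-a+\sigma)$. Since $r\geq(b-\beta)/\kappa$, these two inequalities and (\ref{eq:deficit}) yield
\begin{equation}\label{eq:basic}
r\geq2\rho\,(x-a+\sigma)^+\geq0,\qquad D\geq\rho\,\bigl(\sigma+|x-a+\sigma|\bigr),
\end{equation}
where $y^+=\max\{y,0\}$. We can always take $\beta=\kappa s$. Indeed, an offer with $p\leq0$ is at least as good, in both $U$ and $V$, as alternative $0$ at price $0$, whose bonus would be $\kappa s$.

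\textsc{The Market:} Given $l$ and $k$, we now choose
\[
R=\sqrt K,\quad \kappa=(1+l)R,\quad T=\frac{R+1}2,\quad t=\frac T\kappa,\quad \rho=\frac{T-1}{2\kappa},\quad R_a=\frac{T-a}{1-a}.
\]
Note that $\rho<1/4$ and $1/(2(1+l))\leq t<1$. The set $X$ consists of regular alternatives in $[0,1/2]$ and the \textit{decoy} $x=1$, which has $c(1)=1$. There are two kinds of consumers. \textit{Trigger types} have $a\in[1/8,1/4]$ and $M=R$, and their total probability is $\rho/16$. All others are \textit{ladder types}, with $a\in(1/4,1/2]$ and $M=1$. For $0\leq a\leq1/2$ we have $1+2\rho\kappa=T\leq R_a\leq R$, so the formulas above apply and every type belongs to $\Phi(l,k)$.

The choice of $R_a$ makes $a+H(w_a)=1$, so that $G_a=1-x-H(d)$ for every type. Suppose the monopolist offers all regular alternatives at list prices and the decoy at price $1-t$. Then $\tau=t$, every regular offer has $b=0$, and the decoy has $G_a=0$. Each type $a$ is willing to buy $a$, so this \textit{benchmark contract} earns at least $B$. Figure \ref{fig:market} displays it.

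\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}[scale=1.1]
\draw[<->] (0,4.7)--(0,0)--(8.7,0);
\node[right] at (8.7,0) {\scriptsize $V$};
\node[above] at (0,4.7) {\scriptsize $p$};
\draw[blue,thick] (0,0)--(2.275,2.625)--(7.8,4);
\draw[red,thick,dashed] (0.65,0)--(1.04,1.2)--(7.8,4);
\draw[gray,dotted] (7.8,4)--(7.8,0);
\node[below] at (7.8,0) {\scriptsize $t$};
\foreach \x in {0.125,0.15,0.175,0.2,0.225}
  \fill[red] ({5.2*\x},{6*\x}) circle (0.04);
\foreach \x in {0.3125,0.375,0.4375,0.5}
  \fill[blue] ({5.2*\x},{6*\x}) circle (0.065);
\fill (0,0) circle (0.065);
\fill (7.8,4) circle (0.065);
\node[below] at (0,0) {\scriptsize bait};
\node[above] at (7.8,4.05) {\scriptsize decoy};
\node[blue] at (4.4,3.6) {\scriptsize a ladder type};
\node[red] at (4.9,2.2) {\scriptsize a trigger type};
\end{tikzpicture}
\caption{The benchmark contract and two indifference curves.}\label{fig:market}
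\end{center}
\end{figure}

The figure suggests why a short contract does badly. If a trigger type's alternative is missing, he takes the decoy unless some other offer carries a small bonus. A ladder type is indifferent to all the offers below his own, so that bonus attracts him as well. Keeping him requires a larger bonus, because he values money less at his own offer. This in turn attracts the next ladder type, and so on.

We now make this precise for an arbitrary accepted contract with finitely many offers. Its most tempting offer has $G_a=1-x\geq0$, so every purchase has $G_a\geq0$. In particular, the decoy is bought only if its gap is zero. Its price is then $1-\tau$, and the buyer's deficit is
\begin{equation}\label{eq:decoy}
D=\rho a+\tau=\rho a+t-s .
\end{equation}

\textsc{Trigger Types:} If a trigger type $a$ buys a regular $x$ with bonus $b$, then $G_a\geq0$ and (\ref{eq:G}) give
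\begin{equation}\label{eq:trigger}
b\geq(R_a-1)(x-a)\qquad\text{and}\qquad b\geq(1-1/R)(a-x).
\end{equation}
Hence $b/\kappa\geq2\rho(x-a)^+$, and (\ref{eq:deficit}) gives $D\geq-s$. Let $P$ be the probability that a trigger type buys the decoy. By (\ref{eq:decoy}), the mean deficit of trigger types is at least $tP-s$.

\textsc{Ladder Types:} Here $G_a(0,0)=0$, so (\ref{eq:basic}) holds with $\beta=\kappa s^+$. Since $s<1$ and $a>1/4$, we have $\sigma\geq s^+/4$. A ladder type who buys a regular $x$ therefore has
\begin{equation}\label{eq:ladder}
r\geq0,\qquad D\geq\rho s^+/4,\qquad D\geq\rho|x-a| .
\end{equation}
One who buys the decoy has $D\geq\rho/4\geq\rho s^+/4$. Let $\bar D\geq\rho s^+/4$ be the mean deficit of ladder types. Their total probability exceeds $1/2$, so
\begin{equation}\label{eq:total}
\mathbb E[D]\geq\frac\rho{16}(tP-s)+\frac{\bar D}2\geq\frac{\rho tP}{16}+\frac{\bar D}4 .
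\end{equation}

\textsc{Growth of Bonuses:} Fix $0<\delta\leq1/2$ and put
\[
L=1+\left\lceil\frac{4\ln(1/\delta)}{\ln K}\right\rceil\geq2,\qquad \eta=\frac{1-1/R}4 .
\]
Since $T\geq\sqrt R=K^{1/4}$, we have $T^{L-1}\delta\geq1$. Also $L\geq1+1/\ln R\geq R/(R-1)$. Therefore
\begin{equation}\label{eq:L}
T^{L-1}\eta\delta\geq\eta\geq\frac1{4L}.
\end{equation}

Suppose that some trigger type $a$ is at distance at least $\delta$ from every offered alternative and does not buy the decoy. He buys some $x\leq1/2$, and by (\ref{eq:trigger}) its bonus satisfies $b\geq\eta\delta$. Call a ladder type $a'$ \textit{loyal} if he buys $a'$. We claim that the bonus $b'$ on his purchase is at least $\eta\delta$. From $G_{a'}\geq0$ we get $b'\geq0$. As he weakly prefers $a'$ to $x$, (\ref{eq:G1}) gives
\begin{equation}\label{eq:step}
b'\geq b+(R_{a'}-1)\min\{b,\,a'-x\}.
\end{equation}
If $x\leq a'$, this implies $b'\geq b\geq\eta\delta$. If $x>a'$, we use (\ref{eq:trigger}) and $R_a-1=(T-1)/(1-a)$ to obtain
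\[
b'\geq(T-1)\left(\frac{x-a}{1-a}-\frac{x-a'}{1-a'}\right)=\frac{(T-1)(1-x)(a'-a)}{(1-a)(1-a')}\geq\frac{(T-1)\delta}2\geq\eta\delta .
\]
Here $a'-a\geq\delta$ because $a'$ is offered. This proves the claim.

Next let $0<\gamma\leq1/(4L)$. Let $J$ be a finite set of at least $2L$ equally likely ladder types, each at distance at least $\gamma$ from every other alternative in $X$. Let $m$ be the probability of $J$ conditional on a ladder type. A member of $J$ who is not loyal has $D\geq\rho\gamma$, by (\ref{eq:decoy}) or (\ref{eq:ladder}). List the loyal members in increasing order, with bonuses $b_i$ and rebates $r_i$. Each weakly prefers his purchase to that of his predecessor, so, as in (\ref{eq:step}),
\[
b_1\geq\eta\delta,\qquad b_{i+1}\geq b_i+(T-1)\min\{b_i,\gamma\}.
\]
By induction, $b_i\geq\min\{\gamma,T^{i-1}\eta\delta\}$. If there are more than $L$ loyal members, (\ref{eq:L}) gives $b_L\geq\gamma$. For every $i>L$ the deficit is then
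\[
r_i=r_L+\frac{b_i-b_L}\kappa\geq\frac{(T-1)\gamma}\kappa=2\rho\gamma .
\]
So all but at most $L$ members of $J$ have $D\geq\rho\gamma$. No ladder type has a negative deficit, and hence $\bar D\geq\rho m\gamma/2$.

Now suppose that at least half of the trigger types, by probability, are at distance at least $\delta$ from every offered alternative. Either they all buy the decoy, so that $P\geq1/2$, or the preceding argument applies. By (\ref{eq:total}), $\mathbb E[D]\geq\min\{\rho t/32,\rho m\gamma/8\}$. Since $m\gamma\leq1/8$ and $t\geq1/(2(1+l))$, we conclude that
\begin{equation}\label{eq:key}
\mathbb E[D]\geq8c_0m\gamma,\qquad\text{where } c_0=\frac{\rho}{64(1+l)}=\frac{1-K^{-1/2}}{256(1+l)^2}.
\end{equation}
A rejected contract also satisfies (\ref{eq:key}), since its expected deficit is $B\geq\rho/8$.

\subsubsection{Worst-Case Loss}
It remains to place the types. In each case below, $X$ consists of $0$, $1$ and the indices of the types.

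\textsc{Bounded Slopes:} Given $N\geq2$, let $\delta=1/(16N)$ and $\gamma=1/(8L)$. Take the $2N$ equally likely trigger types $1/8+j\delta$, for $0\leq j<2N$, and the $2L$ equally likely ladder types $1/4+j\gamma$, for $1\leq j\leq2L$. A contract with at most $N$ offers omits the alternatives of at least half of the trigger types. So (\ref{eq:key}) applies with $m=1$. Using $L\leq2+20\ln N/\ln K$, we get
\begin{equation}\label{eq:lower}
\Pi-\Pi_N\geq B-\Pi_N\geq\frac{c_0}L\geq\frac{c_0}{22}\min\left\{1,\frac{\ln K}{\ln N}\right\}.
\end{equation}

In the other direction, Proposition \ref{prop:upper} gives $\Lambda_N\leq5/n$ whenever $9n^3K^n\leq N$. Thus $\limsup_N\Lambda_N\ln N\leq5\ln K$. If $K\geq2$, then $9n^3\leq16^n\leq K^{4n}$, so we may take $n=\lfloor\ln N/(5\ln K)\rfloor$ when this is positive, and obtain $\Lambda_N\leq50\ln K/\ln N$. When it is zero, $\ln K/\ln N>1/5$ and we use $\Lambda_N\leq2$.

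\textsc{Strictly Convex Costs:} The kinks are inessential. A type with slopes $l'<k'$ and kink $w$ is the uniform limit, as $\xi\downarrow0$, of
\[
l'd+(k'-l')\,\xi\ln\frac{1+\exp((d-w)/\xi)}{1+\exp(-w/\xi)} .
\]
These functions are smooth and strictly convex, with slopes in $(l',k')$. Once they are within $\delta_n$ of the original types, Proposition \ref{prop:upper}, applied in both directions, shows that $\Pi_N$ and $\Pi$ each change by at most $5/n$. So the loss in the smooth markets converges to the loss in the original one.

\textsc{Unbounded Slopes:} In the market used for (\ref{eq:lower}), take $l=1/10$ and $K=(16N)^4$. Then $L=2$, there are $2N+6$ alternatives, and $\Pi-\Pi_N\geq c_0/2>1/625$. The upper slope of each $\varphi$ is at least $\kappa-1>1$. Since $T-a\geq R/2$, its lower slope is $\kappa/R_a-1\leq2(1+l)(1-a)-1<1$.

Now add the number $\Pi_N$, which is at most $B\leq1/8$, to every production cost. Choices are unaffected, and no contract with at most $N$ offers earns a positive profit any longer. Multiply all values, production costs and kinks by $8/9$ to return to the range $[0,1]$. The optimal profit is then at least $(8/9)/625>1/750$.

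\textsc{A Single Market:} If infinitely many alternatives and types are allowed, one market serves for every $N$. The derivation of (\ref{eq:key}) did not use the finiteness of $X$. Let the trigger types be uniform on $[1/8,1/4]$. For each $i\geq1$, divide
\[
\left(\frac14+\frac1{4(i+1)},\ \frac14+\frac1{4i}\right]
\]
into $2^i$ equal intervals, and let $J_i$ be the set of their midpoints. These are the ladder types. The set $J_i$ has conditional probability $1/(i(i+1))$, shared equally among its members.

With $\delta=1/(32N)$, the $\delta$-neighborhoods of $N$ alternatives cover at most half of the trigger types. Choose $i$ with $2L\leq2^i<4L$, and apply (\ref{eq:key}) to $J_i$ with $\gamma=1/(2^{i+3}i(i+1))$. This gives $\mathbb E[D]\geq c_0/(4L(i+1)^4)$, where $L=O(\ln N)$ and $i=O(\ln\ln N)$.

Together these four cases prove our main result.

\begin{proposition}\label{prop:main}
Let $N\geq2$ and $0<l<k$, and let $c_0$ be as in (\ref{eq:key}).
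\begin{enumerate}
\item For fixed $l$ and $k$, the worst-case loss $\Lambda_N(l,k)$ is of exact order $1/\ln N$. Moreover,
\[
\frac{c_0}{22}\min\left\{1,\frac{\ln K}{\ln N}\right\}\leq\Lambda_N(l,k)\leq50\min\left\{1,\frac{\ln K}{\ln N}\right\},
\]
where the first inequality holds for all $K>1$ and the second for $K\geq2$.

\item The lower bound remains valid if types are restricted to be piecewise linear with one kink, or to be smooth and strictly convex.

\item If slopes may depend on $N$, there is a market with $2N+6$ alternatives in which $\Pi>1/750$ and $\Pi_N=0$. Every type in it is piecewise linear, with slope less than one below its single kink and greater than one above it.

\item There is a market with infinitely many alternatives and types, the types all in $\Phi(l,k)$, and a constant $c_1>0$ with the following property. For all large $N$, every contract with at most $N$ offers falls short of the (infinite) benchmark contract by at least $c_1/\bigl(\ln N\,(\ln\ln N)^4\bigr)$.
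\end{enumerate}
\end{proposition}

\subsection{Solving for the Loss with Ordered Cost Functions}\label{sec:ordered}

Call the types \textit{ordered} if $\varphi-\psi$ is monotone for any two of them. Linear cost functions are ordered. So are piecewise linear ones that share the slopes $l$ and $k$ and differ only in the kink $w\geq0$, which \citet{MNO19} interpret as willpower. The types in Section \ref{sec:lower} differ in slope as well as in willpower, and we now show that this matters.

\textsc{Upper Bound:} Prune an accepted contract and define $n$ levels as in Section \ref{sec:upper}. That step did not use the bounds on slopes, and it leaves offers with distinct gaps. For each $j$, consider the offers of level at least $j$ that some type buys. If there are any, let $o_j^+$ and $o_j^-$ be those with the largest and the smallest gap. Keep these offers, the bait and the most tempting offer, at unchanged prices. The new contract is accepted and has at most $2n+2$ offers, whose gaps are unchanged.

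Let type $\varphi$ originally buy $o$, of level $j$, and let $q$ be a kept offer of lower level. Then $q$ is the bait, the most tempting offer, or $o_i^\pm$ for some $i<j$. So its gap lies outside $[d(o_j^-),d(o_j^+)]$. Suppose that $d(q)>d(o_j^+)\geq d(o)$, the other case being symmetric. Let $\psi$ be a type who buys $o_j^+$. If $\varphi-\psi$ is nondecreasing, then
\[
A_\varphi(q)-A_\varphi(o_j^+)\geq A_\psi(q)-A_\psi(o_j^+)\geq0 .
\]
If it is nonincreasing, then
\[
A_\varphi(q)-A_\varphi(o_j^+)\geq A_\varphi(o)-A_\varphi(o_j^+)\geq A_\psi(o)-A_\psi(o_j^+)\geq0 .
\]
Since ties favor the monopolist, $\varphi$ does not buy $q$. The loss is therefore at most $3/n$. For $N\geq4$ we take $n=\lfloor(N-2)/2\rfloor\geq N/5$.

\textsc{Lower Bound:} We use (\ref{eq:deficit})--(\ref{eq:basic}) with new parameters:
\[
\kappa=1+k,\qquad t=\frac1\kappa,\qquad R_a=K,\qquad M=1,\qquad \rho=\frac{K-1}{2K\kappa}.
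\]
Every $\varphi$ now has slope $l$ below its kink and $k$ above it. The alternatives, all regular, are $0$ and the points $1/2+j/(4N)$ for $1\leq j\leq2N$. With probability $1/2$ the type is uniform on these $2N$ points, and otherwise it is $a=1$. Offering everything at list prices gives $\tau=t$ and earns at least $B$.

Take an accepted contract with at most $N$ offers, and apply (\ref{eq:basic}) with $\beta=\kappa s$. If $\kappa s\geq1/2$, every type has $D\geq\rho/2$, as he also does under a rejected contract. Otherwise $\sigma=\kappa s$ for every type. Type $1$ has $w_1=0$ and so $G_1=b$. The most tempting offer has $b=1-x\geq0$, so his purchase has $b\geq0$, and his deficit is at least $r\geq(-s)^+$. Thus
\[
\mathbb E[D]\geq\frac{(-s)^++\rho\kappa s}2+\frac\rho2\cdot\frac1{2N}\sum_a\bigl|x_a-(a-\kappa s)\bigr|,
\]
where $x_a$ is the alternative that type $a$ buys. The first term is nonnegative because $\rho\kappa<1$. The $2N$ points $a-\kappa s$ are $1/(4N)$ apart, so at least $N$ of them are at distance at least $1/(8N)$ from every offered alternative. Hence $\mathbb E[D]\geq\rho/(32N)$, and we have the following.

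\begin{proposition}\label{prop:ordered}
Let $N\geq4$.
\begin{enumerate}
\item In every market with ordered types, $\Pi-\Pi_N\leq15/N$.
\item For all $0<l<k$, there is a market whose types are piecewise linear with slopes $l$ and $k$ and differ only in the kink, in which $\Pi-\Pi_N\geq(K-1)/\bigl(64K(1+k)N\bigr)$.
\end{enumerate}
\end{proposition}

We close by tracing how the required size of a contract changes as the monopolist knows less. When she knows the cost function, three offers are optimal. When she knows everything but willpower, a number of offers proportional to $1/\varepsilon$ brings her within $\varepsilon$ of the optimum, however sharp the kink is. She can then shorten a contract simply by deleting offers.

When slopes are unobserved as well, the degree of convexity becomes decisive. For $l\leq1$ and $K\geq2$ we have $c_0>1/3500$, so the two bounds in Proposition \ref{prop:main} agree up to an absolute constant. In this range, for $\varepsilon$ below an absolute constant, the number of offers needed in the worst case is $K^{\Theta(1/\varepsilon)}$. As $K$ grows, any given cap on the number of offers can remove all profit from some market in which a longer contract would exploit the consumer.

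Our lower bounds use the spaces between the alternatives, which make it costly to move a consumer to a neighboring product. Lotteries over alternatives would fill these spaces. They lie outside the model studied here, and we leave open how many such offers are needed.

\begin{thebibliography}{99}

\bibitem[Babaioff et al.(2017)]{BGN17}
M. Babaioff, Y. A. Gonczarowski, and N. Nisan. The menu-size complexity of revenue approximation. In \emph{Proceedings of STOC}, 2017. arXiv:1604.06580.

\bibitem[Balcan et al.(2005)]{BBHM05}
M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Mechanism design via machine learning. In \emph{Proceedings of FOCS}, 2005.

\bibitem[Bergemann et al.(2015)]{BSXY15}
D. Bergemann, J. Shen, Y. Xu, and E. Yeh. Nonlinear pricing with finite information. Cowles Foundation Discussion Paper 1981, 2015.

\bibitem[Carbajal and Mu'alem(2026)]{CM26}
J. C. Carbajal and A. Mu'alem. Evaluating the performance of approximation mechanisms under budget constraints. arXiv:2602.14120, 2026.

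\bibitem[DellaVigna and Malmendier(2004)]{DM04}
S. DellaVigna and U. Malmendier. Contract design and self-control: Theory and evidence. \emph{Quarterly Journal of Economics}, 119:353--402, 2004.

\bibitem[Eliaz and Spiegler(2006)]{ES06}
K. Eliaz and R. Spiegler. Contracting with diversely naive agents. \emph{Review of Economic Studies}, 73:689--714, 2006.

\bibitem[Esteban et al.(2007)]{EMS07}
S. Esteban, E. Miyagawa, and M. Shum. Nonlinear pricing with self-control preferences. \emph{Journal of Economic Theory}, 135:306--338, 2007.

\bibitem[Fudenberg and Levine(2006)]{FL06}
D. Fudenberg and D. K. Levine. A dual-self model of impulse control. \emph{American Economic Review}, 96:1449--1476, 2006.

\bibitem[Gonczarowski(2018)]{G18}
Y. A. Gonczarowski. Bounding the menu-size of approximately optimal auctions via optimal-transport duality. In \emph{Proceedings of STOC}, 2018. arXiv:1708.08907.

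\bibitem[Gul and Pesendorfer(2001)]{GP01}
F. Gul and W. Pesendorfer. Temptation and self-control. \emph{Econometrica}, 69:1403--1435, 2001.

\bibitem[Hart and Nisan(2019)]{HN19}
S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183:991--1029, 2019.

\bibitem[Heidhues and K\H{o}szegi(2010)]{HK10}
P. Heidhues and B. K\H{o}szegi. Exploiting na\"{\i}vete about self-control in the credit market. \emph{American Economic Review}, 100:2279--2303, 2010.

\bibitem[Lahr et al.(2026)]{LNP26}
P. Lahr, A. Niemeyer, and M. Pycia. Complex menus in discriminatory pricing. arXiv:2611.07128, 2026.

\bibitem[Madar\'asz and Prat(2017)]{MP17}
K. Madar\'asz and A. Prat. Sellers with misspecified models. \emph{Review of Economic Studies}, 84:790--815, 2017.

\bibitem[Masatlioglu et al.(2019)]{MNO19}
Y. Masatlioglu, D. Nakajima, and E. Ozdenoren. Contract design with costly convex self-control. arXiv:1907.07628, 2019.

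\bibitem[Masatlioglu et al.(2020)]{MNO20}
Y. Masatlioglu, D. Nakajima, and E. Ozdenoren. Willpower and compromise effect. \emph{Theoretical Economics}, 15:279--317, 2020.

\bibitem[Noor and Takeoka(2010)]{NT10}
J. Noor and N. Takeoka. Uphill self-control. \emph{Theoretical Economics}, 5:127--158, 2010.

\bibitem[Noor and Takeoka(2015)]{NT15}
J. Noor and N. Takeoka. Menu-dependent self-control. \emph{Journal of Mathematical Economics}, 61:1--20, 2015.

\bibitem[Wilson(1993)]{W93}
R. B. Wilson. \emph{Nonlinear Pricing}. Oxford University Press, 1993.

\end{thebibliography}

\end{document}
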